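\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\fit}{fit}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Oblivious Column Selection Can Be Quadratically Worse\\ for Least-squares on Matrices of Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse solution to $\min_x\|Ax-b\|_2$ can use columns of $A$ that are chosen after seeing $b$, or columns that are fixed in advance. We determine the worst-case gap between the two, up to constant factors, whenever the number of columns $n$ is at least a sufficiently large fixed power of the sparsity $r$. There are matrices on which, for every $b$, some $r$ columns reproduce the truncated SVD fit to within $\|b\|_2/2$, while a fixed set of columns that does so has size $\Omega(r^2\log n)$. An elementary upper bound matches this size, with a factor $\sqrt2$ in the error. For right-hand sides from a general subspace, we also give matrices on which $n^{1-\alpha}$ columns suffice for each $b$, while any fixed $n-n^{1-\alpha}$ columns explain almost nothing of a random $b$. Here $\alpha>0$ is an absolute constant. Both separations come from a subspace of $\R^n$ with $n^{\Omega(r)}$ sparse zero-one vectors whose supports cannot be shared.
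\end{abstract}

\section{Introduction}
Let $A\in\R^{m\times n}$ and $b\in\R^m$. A common way to obtain a sparse solution of $\min_x\|Ax-b\|_2$ is to select a few columns of $A$ and regress on them. Boutsidis and Magdon-Ismail~\cite{BM} compare such a solution with the rank-$k$ truncated SVD solution $x_k^*=A_k^\dagger b$. With $O(k/\varepsilon^2)$ columns, their residual exceeds that of $x_k^*$ by at most $(1+\varepsilon)\|b\|_2\|A-A_k\|_F/\sigma_k(A)$. Their selection is \emph{oblivious}: it never looks at $b$. They close by asking whether a selection that depends on $b$ gives better guarantees.

We study how much a dependence on $b$ can gain on a given matrix. Suppose that every right-hand side has a good solution with $r$ non-zeros. How many columns does one set need in order to serve all right-hand sides?

A factor $\log n$ is easy to lose. If the columns form a net of the unit sphere in dimension about $\log n$, then each $b$ needs one column, and a fixed set needs about $\log n$. Direct sums give $r$ against $r\log(n/r)$. This gap is polynomial in $r$ only when $\log n$ is, so one could hope that oblivious selection is nearly optimal on all matrices of moderate size.

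We show that it is not. The worst case is $\Theta(r^2\log n)$ columns for all $n\ge r^C$, where $C$ is a large absolute constant. At the other end of the range, for right-hand sides from a general subspace, an oblivious method may have to keep almost every column even though each $b$ needs only $n^{1-\alpha}$ of them.

\subsection{Preliminaries}
We write $\|x\|$ for the Euclidean norm and $\|x\|_0$ for the number of non-zero entries. Let $\cU_k$ be the span of the top $k$ left singular vectors of $A$. Then $Ax_k^*$ is the orthogonal projection of $b$ onto $\cU_k$.

For $T\subseteq[n]$, let $P_T$ be the orthogonal projector onto the span of the columns indexed by $T$. Regressing on these columns leaves the residual $b-P_Tb$. Given a $k$-dimensional subspace $\cU\subseteq\R^m$ with projector $P_\cU$, define
\[
\fit_\cU(T)=\E\|P_Tb\|^2=\tr(P_\cU P_T)/k ,
\]
where $b$ is uniform on the unit sphere of $\cU$. The mean squared residual is $1-\fit_\cU(T)$. Suppose that a subspace $\cW\subseteq\cU$ satisfies $\dist(P_\cU Ax,\cW)\le\eta\|Ax\|$ for all $x$ supported in $T$. Then $\|(P_\cU-P_\cW)P_T\|_F^2\le k\eta^2$, and so
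\begin{equation}\label{eq:fit}
\fit_\cU(T)\le \dim(\cW)/k+\eta^2 .
\end{equation}
The \emph{support} of a subspace is the union of the supports of its vectors. For a subspace $\cC\subseteq\R^n$, we let $\cC_T$ consist of the vectors of $\cC$ that are supported in $T$.

The \emph{maximal correlation} $\rho(X;Y)$ of two random variables is the largest correlation between a real function of $X$ and a real function of $Y$. For vector-valued functions, summing over coordinates gives
\begin{equation}\label{eq:corr}
\E\langle\phi(X),\psi(Y)\rangle\le\langle\E\phi,\E\psi\rangle+\rho(X;Y)\sqrt{\E\|\phi\|^2\,\E\|\psi\|^2}.
\end{equation}
We use high-dimensional expanders in the following form.

\begin{lemma}[from~\cite{KO}]\label{lem:hdx}
For every $d\ge2$ and $\lambda>0$ there are constants $D$ and $D'$ with the following property. For every $r\ge D'$ there are a vertex set $V$ with $r/D'\le|V|\le r$, and a multiset $F$ of $(d+1)$-element subsets of $V$, called faces, with every vertex in exactly $D$ faces. If $(u_0,\dots,u_d)$ is a uniformly random face in uniformly random order, then
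\begin{itemize}
\item[(H1)] $\rho(u_0;u_1)\le\lambda$;
\item[(H2)] conditionally on any value of $u_0$, $\rho\big((u_1,\dots,u_j);(u_{j+1},\dots,u_d)\big)\le\lambda$ for $1\le j<d$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $h\ge d$ and a prime $p>(h-1)^2$. For each $s>h$, Kaufman and Oppenheim~\cite{KO} construct a pure $h$-dimensional complex whose top faces correspond to the elements of $\mathrm{SL}_{h+1}(\mathbb F_p[t]/(t^s))$. All vertices lie in the same number of top faces, and this number does not depend on $s$. The random walk on the vertices of the complex, or of any link of positive dimension, has second eigenvalue at most $1/(\sqrt p-h+1)$. The number of vertices grows by a constant factor when $s$ increases by one.

Let $F$ consist of the $(d+1)$-subsets of the top faces, with multiplicity. After conditioning on at most $d-1$ of the $u_i$, any two of the others form a random pair from a random set of at least $h-d+2$ vertices. The corresponding walk therefore has no eigenvalue below $-1/(h-d+1)$. Taking $h$ and then $p$ large, every such pair has conditional maximal correlation at most $\lambda/d^2$. This gives (H1). The law of total covariance gives
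\[
\rho((X,X');Y)\le\rho(X;Y)+\max_x\rho(X';Y\mid X=x),
\]
and applying this repeatedly on both sides gives (H2).
\end{proof}

\section{Results}
Our main result compares the two kinds of selection on one matrix, with the truncated SVD as the benchmark.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ such that the following holds for all integers $r\ge C$, $n\ge r^C$ and $1\le k\le c\,r\log n$. There is a matrix $A\in\R^{m\times n}$, with $m\le n$ and $\sigma_{k+1}(A)\le\sigma_k(A)/2$, such that:
\begin{itemize}
\item[(a)] For every $b\in\R^m$ and integer $j\ge1$, some $x$ with $\|x\|_0\le jr$ has $\|Ax-Ax_k^*\|\le2^{-j}\|b\|$. In particular,
\[
\|Ax-b\|\le\|Ax_k^*-b\|+2^{-j}\|b\| .
\]
\item[(b)] Every set $T$ of columns has $\fit_{\cU_k}(T)\le C|T|/(rk)$.
\item[(c)] If $b\mapsto x(b)$ is continuous on the unit ball of $\cU_k$, and $\|Ax(b)-b\|\le1/2$ on that ball, then $\|x(b)\|_0\ge rk/C$ for some $b$.
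\end{itemize}
\end{theorem}

The truncated SVD has zero residual on $\cU_k$. Take $k=\lfloor c\,r\log n\rfloor$. By (b), explaining half of a random $b\in\cU_k$ takes $\Omega(r^2\log n)$ fixed columns. Since (b) is an average over $b$, it also applies to randomized oblivious selection. By (c), the same number is needed by rules that look at $b$ but respond continuously, such as the elastic net with fixed parameters.

The next statement is elementary. We include it to show that Theorem~\ref{thm:main} is sharp, both in the bound $rk$ and in the range of $k$.

\begin{proposition}\label{prop:upper}
Let $A\in\R^{m\times n}$ with $n\ge2$, let $\cU\subseteq\R^m$ have dimension $k$, and let $0<\varepsilon\le1/2$. Suppose that every $b\in\cU$ has an $x$ with $\|x\|_0\le r$ and $\|Ax-b\|\le\varepsilon\|b\|$. Then $k=O(r\log n)$, and some $T$ with $|T|\le2rk$ satisfies $\|b-P_Tb\|\le\sqrt2\,\varepsilon\|b\|$ for all $b\in\cU$.
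\end{proposition}

Our second result concerns the general problem of~\cite{BM}, in which the targets need not be singular vectors of $A$.

\begin{theorem}\label{thm:dense}
There is an absolute constant $\alpha>0$ such that, for infinitely many $n$, there are a matrix $A$ with $n$ columns and a non-zero subspace $\cU$ of its range with these properties:
\begin{itemize}
\item[(a)] Every $b\in\cU$ has an $x$ with $\|x\|_0\le n^{1-\alpha}$ and $\|Ax-b\|\le\|b\|/n$.
\item[(b)] Every set $T$ of at most $n-n^{1-\alpha}$ columns has $\fit_\cU(T)\le n^{-\alpha}$.
\end{itemize}
\end{theorem}

Both theorems follow from one structural result about sparse vectors in subspaces.

\begin{lemma}\label{lem:struct}
There are absolute constants $C_0\ge1\ge c_0>0$ such that, for all integers $r\ge C_0$ and $n\ge r^2$, there are a subspace $\cC\subseteq\R^n$ and a set $\cX\subseteq\cC\cap\{0,1\}^n$ with these properties:
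\begin{itemize}
\item[(i)] $|\cX|\ge n^{c_0r}$. All vectors in $\cX$ have the same number of ones, at most $r$, and any two differ in at least $c_0r$ coordinates.
\item[(ii)] $\dim\cC_T\le C_0|T|/r$ whenever $|T|\le n^{c_0}$.
\end{itemize}
\end{lemma}

Part (i) says that $\cC$ has as many sparse zero-one vectors as possible, up to the constant in the exponent. Part (ii) says that they cannot share coordinates: any $j\le n^{c_0}/r$ independent vectors of $\cC$ occupy $\Omega(jr)$ coordinates together.

\subsection{Construction Description}\label{sec:con}
We place a symbol on every face of a high-dimensional expander. The symbols around each vertex must form a word of a nonlinear code. The code has so little redundancy that many assignments are valid. Each valid assignment gives a sparse vector, by recording the word seen at each vertex. The subspace $\cC$ is the natural linear relaxation: each vertex holds a signed measure on words, and neighboring measures must have the same marginal on the symbols that they share.

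We first fix the constants. For an integer $J$, let
\[
d=J^4,\qquad \delta=\frac1{8(d+1)},\qquad \tau=\frac{\ln(2/\delta)}{J^3},\qquad \gamma=\frac\delta8,\qquad \lambda=\frac{\delta}{16J^3}.
\]
Since $\tau^2=O(J^{-6}\log^2J)$ and $\delta=\Theta(J^{-4})$, we may fix $J$ so large that
\begin{equation}\label{eq:J}
(5/8)^J+6\tau^2<\delta/2 .
\end{equation}
Let $D,D'$ be given by Lemma~\ref{lem:hdx} for these $d$ and $\lambda$. All of these are absolute constants. Put
\[
q=\lfloor n^{1/(2D)}\rfloor,\qquad K=\lfloor q^\delta/4\rfloor .
\]
By taking $C_0$ large, we may assume that $r$, $n$ and $K$ exceed any given constant.

\begin{lemma}\label{lem:code}
There is a set $\cL\subseteq\Z_q^D$ with $|\cL|\ge q^{(1-4\delta)D}$ such that:
\begin{itemize}
\item[(L1)] distinct words of $\cL$ differ in at least $\delta D$ positions;
\item[(L2)] every $X\subseteq\cL$ with $|X|\le K$ has $\sum_{f=1}^D|X_f|\ge\delta D|X|$, where $X_f=\{\omega_f:\omega\in X\}$.
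\end{itemize}
\end{lemma}
\begin{proof}
A Hamming ball of radius $\delta D$ has at most $2^Dq^{\delta D}$ words. A greedy choice therefore gives at least $2^{-D}q^{(1-\delta)D}$ words satisfying (L1). Keep each of them independently with probability $q^{-2\delta D}$.

An $s$-tuple of words that violates (L2) is determined by its pattern of equalities in each position and by fewer than $\delta Ds$ symbols. There are at most $s^{Ds}q^{\delta Ds}$ such tuples. The expected number of violating sets that survive is thus at most $\sum_{s\ge1}(K/q^\delta)^{Ds}\le1/3$. By Chebyshev's inequality, with probability above $1/2$ the number of surviving words is at least $2^{-D-1}q^{(1-3\delta)D}\ge q^{(1-4\delta)D}$.
\end{proof}

\begin{framed}
\noindent{\bf Construction of $\cC$}
\begin{enumerate}
\item Take $(V,F)$ from Lemma~\ref{lem:hdx}. Let $r'=|V|$, and let $F_v$ consist of the $D$ faces containing $v$.
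\item For each $v$, identify $F_v$ with $[D]$ and let $\cL_v\subseteq\Z_q^{F_v}$ be a translate of $\cL$. Call $\xi\in\Z_q^F$ \emph{valid} if $\xi|_{F_v}\in\cL_v$ for all $v$. Choose the translates to maximize the number of valid $\xi$.
\item Use one coordinate for each pair $(v,\omega)$ with $\omega\in\cL_v$. For a vector $x$, let $\pi_vx\in\R^{\cL_v}$ be its block at $v$.
\item For vertices $u\ne v$ in a common face, the \emph{marginal} of $\pi_vx$ toward $u$ assigns to each $\zeta\in\Z_q^{F_u\cap F_v}$ the sum of $x(v,\omega)$ over all $\omega\in\cL_v$ that extend $\zeta$.
\item Let $\cC$ be the set of $x$ such that, for all such $u$ and $v$, the marginal of $\pi_vx$ toward $u$ equals the marginal of $\pi_ux$ toward $v$. Denote the common value by $\pi_{uv}x$.
\end{enumerate}
\end{framed}

The construction uses at most $rq^D\le r\sqrt n\le n$ coordinates. We require the remaining coordinates to be zero. Translation preserves (L1) and (L2).

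\subsection{Proofs}
We first derive the theorems from Lemma~\ref{lem:struct}, and then prove that lemma. Both theorems use a linear map that sends the sparse vectors of $\cC$ close to every direction.

\begin{lemma}\label{lem:cover}
There is an absolute constant $c_1>0$ such that, for $\cC$ as in Lemma~\ref{lem:struct} and $1\le k\le c_1r\log n$, some linear map $Y:\cC\to\R^k$ has the following property. For all $y\in\R^k$ and $j\ge1$ there is an $x\in\cC$ with $\|x\|_0\le jr$ and $\|Yx-y\|\le2^{-j}\|y\|$.
\end{lemma}
\begin{proof}
Let $\mu=\E\max_{x\in\cX}\langle g,x\rangle$ for a standard Gaussian vector $g$. Sudakov's inequality~\cite{LT} says that $\mu=\Omega(a\sqrt{\log|\cX|})$ if the points of $\cX$ are at pairwise distance at least $a$. By (i), $\mu=\Omega(r\sqrt{\log n})$. Choose $c_1$ so that $\sqrt{kr}\le\mu/15$.

Let $Y\in\R^{k\times n}$ have independent standard Gaussian entries, and put
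\[
R_-=\min_{\|y\|=1}\max_{x\in\cX}\langle y,Yx\rangle,\qquad R_+=\max_{x\in\cX}\|Yx\| .
\]
The vectors of $\cX$ have a common norm, at most $\sqrt r$. Gordon's inequalities~\cite{Gor} then give $\E R_-\ge\mu-\sqrt{kr}$ and $\E R_+\le\mu+\sqrt{kr}$. Hence $\E[R_--\frac78R_+]\ge0$, and some $Y$ has $R_-\ge\frac78R_+>0$.

For this $Y$, every $y\ne0$ makes an angle of cosine at least $7/8$ with some $Yx$, $x\in\cX$. A multiple of $Yx$ is then within $\frac{\sqrt{15}}8\|y\|\le\frac12\|y\|$ of $y$. Apply this step $j$ times, each time to the current residual.
\end{proof}

Next we turn a pair $(\cC,Y)$ into columns. Let $Z$ be the orthogonal projector onto $\cC^\perp$, and extend $Y$ by zero on $\cC^\perp$, so that $YZ=0$. For every $\eta>0$, all small enough $\kappa>0$ satisfy
\begin{equation}\label{eq:kappa}
\dist(\kappa Yx,\,Y\cC_T)\le\eta\|Zx\|\qquad\text{for all $T$ and all $x$ supported in $T$.}
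\end{equation}
Indeed, on the finite-dimensional quotient $\R^T/\cC_T$, the function $\|Zx\|$ is a norm and $\dist(Yx,Y\cC_T)$ is a seminorm, and there are finitely many sets $T$.

\paragraph{Proof of Theorem~\ref{thm:main}}
Let $n_0=\lfloor n/2\rfloor$ and $N=9r^2k^2$. If $C\ge C_0+1$ is large enough and $c$ is small enough, the hypotheses imply
\[
n_0\ge r^2,\qquad rk\le n_0^{c_0},\qquad k\le c_1r\log n_0,\qquad k(N+1)\le n/2 .
\]
Take $\cC\subseteq\R^{n_0}$ and $Y$ from Lemmas~\ref{lem:struct} and~\ref{lem:cover}. Let $\mathcal B$ be the union of those spaces $Y\cC_T$ that are proper subspaces of $\R^k$. It is a finite union, so there is a $y_0\notin\mathcal B$ with $\|y_0\|\le1/4$. Choose $\eta>0$ with $\eta<\dist(y_0,\mathcal B)$ and $\eta^2\le1/(2rk)$, and then $\kappa$ as in~\eqref{eq:kappa}.

Let $\mathbf 1\in\R^N$ be the all-ones vector and $\Pi=I_N-\mathbf 1\mathbf 1\T/N$. Define
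\[
A=\begin{pmatrix}\kappa Y& I_k\otimes\mathbf 1\T\\ Z&0\\ 0&\frac{\sqrt N}{2}\,I_k\otimes\Pi\end{pmatrix},
\]
and append zero columns to reach $n$ columns. There are $k+n_0+kN\le n$ rows. The second block of columns serves only to fix the top singular subspace. Since $YZ=0$ and $\Pi\mathbf 1=0$, the matrix $AA\T$ is block diagonal, with blocks $\kappa^2YY\T+NI_k$, $Z$ and $\frac N4I_k\otimes\Pi$. Hence $\sigma_k^2\ge N$, $\sigma_{k+1}^2\le N/4$, and $\cU_k$ is the span of the first $k$ coordinates. We identify it with $\R^k$.

For $x'\in\cC$ we have $A(x',0)=(\kappa Yx',0,0)$. Part (a) follows from Lemma~\ref{lem:cover}, applied to $y=Ax_k^*$.

Now let $|T|\le rk$, let $T_0=T\cap[n_0]$, and let $x=(x',x'')$ be supported in $T$. Write $x''=(x''_1,\dots,x''_k)$ with $x''_i\in\R^N$, and
\[
Ax=(y'+y'',\,z,\,w),\qquad y'=\kappa Yx',\qquad y''_i=\mathbf 1\T x''_i .
\]
By Cauchy--Schwarz, $(y_i'')^2\le rk\|x_i''\|^2$. Therefore
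\[
\|w\|^2=\frac14\sum_i\big(N\|x_i''\|^2-(y_i'')^2\big)\ge\frac{9rk-1}4\|y''\|^2\ge2rk\|y''\|^2 .
\]
Together with~\eqref{eq:kappa}, this gives
\begin{equation}\label{eq:two}
\dist(y',Y\cC_{T_0})\le\eta\|z\|,\qquad \|y''\|\le\|w\|/\sqrt{2rk}.
\end{equation}
So $\dist(y'+y'',Y\cC_{T_0})^2\le(\|z\|+\|w\|)^2/(2rk)\le\|Ax\|^2/(rk)$. By~\eqref{eq:fit} and Lemma~\ref{lem:struct}(ii),
\[
\fit_{\cU_k}(T)\le\frac{C_0|T|+1}{rk}.
\]
This proves (b) for $1\le|T|\le rk$. For other sizes, (b) is trivial.

For (c), suppose that $\|x(b)\|_0<rk/C$ on the whole ball. For the support $T$ of any $x(b)$ we then have $\dim\cC_{T_0}<k$, so $Y\cC_{T_0}\subseteq\mathcal B$. The residual bound gives $\|z\|,\|w\|\le1/2$. By~\eqref{eq:two}, the continuous function $y'(b)$ satisfies
\[
\dist(y'(b),\mathcal B)\le\eta,\qquad \|y'(b)-b\|\le\frac12+\frac1{2\sqrt{2rk}}\le\frac34 .
\]
The map $b\mapsto b-y'(b)+y_0$ thus sends the unit ball to itself. By Brouwer's theorem it has a fixed point, and there $y'(b)=y_0$. This contradicts $\eta<\dist(y_0,\mathcal B)$. \qed

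\paragraph{Proof of Proposition~\ref{prop:upper}}
Let $g$ be a standard Gaussian vector in $\cU$. By hypothesis, $\frac{\sqrt3}2\|g\|\le\max_S\|P_Sg\|$, where $S$ ranges over at most $n^r$ sets of at most $r$ columns. By Gaussian concentration, the right side has mean at most $\sqrt r+\sqrt{2r\ln n}$. Hence $k=O(r\log n)$.

Start with the union $T$ of the supports used for an orthonormal basis of $\cU$. Then $\tr(P_\cU(I-P_T))\le k\varepsilon^2$. While some unit $b\in\cU$ has $\|b-P_Tb\|^2>2\varepsilon^2$, add the support used for $b$. The projector increases in the semidefinite order, and $b\T P_Tb$ increases by more than $\varepsilon^2$. So the trace drops by more than $\varepsilon^2$, which can happen at most $k$ times. \qed

\paragraph{Proof of Theorem~\ref{thm:dense}}
Let $r$ be large, and put
\[
n_0=r^{\lceil2/c_0\rceil},\qquad k=r,\qquad \Gamma=\lceil r^{1/10}\rceil,\qquad s=\lfloor r^2/\Gamma\rfloor .
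\]
Take $\cC\subseteq\R^{n_0}$ and $Y$ from Lemmas~\ref{lem:struct} and~\ref{lem:cover}. We will construct an injective linear map $G:\R^{n_0}\to\R^n$, with $n=r^{O(1)}$, such that:
\begin{itemize}
\item[(G1)] if $\|x\|_0\le r$, then $\|Gx\|_0\le n/\Gamma^2$;
\item[(G2)] if a subspace $\cW$ has support larger than $s$, then $G\cW$ has support larger than $(1-2/\Gamma)n$.
\end{itemize}

Given $G$, let $\cC'=G\cC$ and $Y'=YG^{-1}$ on $\cC'$. Form $Z'$ and $\kappa$ for this pair as in~\eqref{eq:kappa}, with $\eta^2=1/\Gamma$. Let $Ax=(\kappa Y'x,Z'x)$, and let $\cU$ be the span of the first $k$ coordinates. By Lemma~\ref{lem:cover}, $Y'$ is onto, so $\cU$ lies in the range of $A$.

Use Lemma~\ref{lem:cover} with $j=\lceil\log_2n\rceil$. By (G1), every $b\in\cU$ has a solution with residual at most $\|b\|/n$ and at most $jn/\Gamma^2\le n/\Gamma$ non-zeros. If $|T|\le(1-2/\Gamma)n$, then by (G2) the subspace $G^{-1}\cC'_T$ of $\cC$ has support of size at most $s\le n_0^{c_0}$. Its dimension is therefore at most $C_0s/r\le C_0k/\Gamma$. By~\eqref{eq:fit}, $\fit_\cU(T)\le(C_0+1)/\Gamma$. Since $\Gamma=n^{\Omega(1)}$, the theorem follows.

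We build $G$ in three steps.

\emph{Compression.} Let $L=O(1)$ be the least integer with $s\Gamma^L\ge n_0$. Put $K_i=s\Gamma^{L-i}$ for $0\le i\le L$, $t=8\lceil\log_2n_0\rceil$, and $n_i=32tK_i$ for $1\le i\le L$. Then $s\le n_i\le n_0^2/2$ for all $i$.

For $1\le i\le L$, hash $[n_{i-1}]$ independently into $t$ tables of $32K_i$ cells each. Fix $X\subseteq[n_{i-1}]$ with $|X|\le K_i$. If fewer than $t|X|/2$ cells receive exactly one element of $X$, then at least $t|X|/4$ of the $t|X|$ insertions hit an occupied cell. This has probability at most $2^{t|X|}32^{-t|X|/4}\le n_0^{-2|X|}$, and it is impossible for $|X|=1$. Since $\sum_{a\ge2}(n_{i-1}/n_0^2)^a<1$, we can fix tables for which it happens for no such $X$.

Let $G_i:\R^{n_{i-1}}\to\R^{n_i}$ add up the entries in each cell. It multiplies sparsity by at most $t$. It does not reduce the support size of a subspace whose support size is at most $K_i$, because each singly occupied cell lies in the support of the image.

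Let $x^{(0)}=x$ and $x^{(i)}=G_ix^{(i-1)}$. If $\|x\|_0\le r$, then every $x^{(i)}$ has density at most $rt^L/s\le\Gamma^{-5}$. For $\cW$ as in (G2), let $s_i$ be the support size of its image at level $i$. Either $s_i>K_{i+1}=K_i/\Gamma$ for some $i<L$, or $s_L\ge s_0>K_L$. In both cases some level has $s_i/n_i\ge1/(32t\Gamma)$.

\emph{Repetition.} Take a prime $p$ between $(L+1)\max_in_i$ and twice that number. Write down $\lfloor p/((L+1)n_i)\rfloor$ copies of each $x^{(i)}$, $0\le i\le L$, and pad with zeros to obtain $\tilde x\in\R^{\Z_p}$. If $\|x\|_0\le r$, then $\tilde x$ has density at most $\Gamma^{-5}$. The image of $\cW$ has a support of density at least $1/(64(L+1)t\Gamma)\ge\Gamma^{-2}$.

\emph{Spreading.} For each $(a,a')\in\Z_p^2$, evaluate the real polynomial $\sum_{0\le i<\Gamma^3}\tilde x_{a+ia'}z^i$ at $z=1,\dots,\Gamma^4$. These $n=p^2\Gamma^4$ values form $Gx$, and they determine $x$. For a random pair $(a,a')$, the positions $a+ia'$ are uniform and pairwise independent. A union bound gives (G1). By Chebyshev's inequality, these positions miss a set of density at least $\Gamma^{-2}$ with probability at most $1/\Gamma$. A non-zero polynomial of this degree has fewer than $\Gamma^3$ roots. So the support of $G\cW$ has density at least $(1-1/\Gamma)^2$, which gives (G2). \qed

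\paragraph{Proof of Lemma~\ref{lem:struct}}
We use the subspace $\cC$ of Section~\ref{sec:con}. Part (i) is a count. There are $|F|=r'D/(d+1)=8\delta Dr'$ faces. For independent uniform translates, the expected number of valid assignments is
\[
q^{|F|}\big(|\cL|/q^D\big)^{r'}\ge q^{4\delta Dr'},
\]
so the chosen translates have at least this many. A valid $\xi$ gives the zero-one vector with ones at the $r'$ coordinates $(v,\xi|_{F_v})$. This vector lies in $\cC$ and determines $\xi$.

At most $2^{r'}q^{\delta Dr'}\le q^{2\delta Dr'}$ of these vectors differ from a given one in at most $\delta r'$ blocks. A greedy choice yields a set $\cX$ of at least $q^{2\delta Dr'}$ vectors, any two of which differ in more than $\delta r'$ blocks. Since $q^D\ge n^{1/3}$ and $r'\ge r/D'$, this proves (i).

Part (ii) takes three steps. We show that a random neighbor of $v$ often singles out a word from a small set. It follows that marginals retain a constant fraction of the dimension at $v$. Finally, expansion turns this local statement into a global one.

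Fix $v$. For a set $\sigma$ of vertices and words $\omega,\omega'\in\cL_v$, write $\omega\sim_\sigma\omega'$ if the two words agree on every face of $F_v$ that contains $\sigma$. This is an equivalence relation. It is equality for $\sigma=\emptyset$, and it becomes coarser as $\sigma$ grows. We say that $u$ \emph{isolates} $\omega$ in $X$ if no other $\omega'\in X$ has $\omega'\sim_{\{u\}}\omega$.

\begin{lemma}\label{lem:isolate}
Condition on $u_0=v$. Every non-empty $X\subseteq\cL_v$ with $|X|\le K$ contains a word that $u_1$ isolates in $X$ with probability at least $\gamma$.
\end{lemma}
\begin{proof}
Let $f$ be the random face, which is uniform in $F_v$, and let $\sigma_j=\{u_1,\dots,u_j\}$. We first claim that distinct $\omega,\omega'\in\cL_v$ satisfy
\begin{equation}\label{eq:pair}
\Pr[\omega\sim_{\sigma_j}\omega']\le\tau\qquad(0\le j\le J).
\end{equation}
It suffices to bound the probability $p$ for $j=J$. Split $u_1,\dots,u_d$ into $J^3$ consecutive groups of size $J$. Each group has the same law as $\sigma_J$. If $\omega_f\ne\omega'_f$, then the two words are inequivalent for every group. By (L1) and repeated use of (H2),
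\[
\delta\le\Pr[\omega_f\ne\omega'_f]\le(1-p)^{J^3}+J^3\lambda\le e^{-pJ^3}+\delta/2 .
\]
This proves~\eqref{eq:pair}.

Suppose that every word of $X$ is isolated with probability less than $\gamma$. Whenever $u$ does not isolate $\omega$, choose a \emph{partner} $\omega'\in X\setminus\{\omega\}$ with $\omega'\sim_{\{u\}}\omega$. Let $\psi_\omega(u)\in\R^X$ be the indicator vector of the partner, or zero if there is none. Put $\beta_\omega=\E\psi_\omega(u_1)$. This non-negative vector has total mass at most $1$ and vanishes at $\omega$. By~\eqref{eq:pair}, its entries are at most $\tau$.

Let $\nu_j$ be the number of classes of $\sim_{\sigma_j}$ in $X$. Fix $j<J$, and let $S_\omega$ be the class of $\omega$ at step $j$. Call a class \emph{stuck} if none of its words has a partner, for $u_{j+1}$, outside the class. Every other class merges with another one at step $j+1$. If $\nu'$ classes are stuck, then
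\[
\nu_{j+1}\le\frac{\nu_j+\nu'}2,\qquad
\nu'\le\sum_{\omega\in X}\Big(\mathbf 1[u_{j+1}\text{ isolates }\omega]+\Big\langle\psi_\omega(u_{j+1}),\frac{\mathbf 1_{S_\omega}}{|S_\omega|}\Big\rangle\Big).
\]
The second inequality holds because each word of a stuck class $S$ contributes at least $1/|S|$.

Both vectors in the inner product have norm at most $1$, and the second depends only on $u_1,\dots,u_j$. Put $a_\omega=\langle\beta_\omega,\mathbf 1_{S_\omega}\rangle$. By (H2) and~\eqref{eq:corr}, the inner product has mean at most $\E[a_\omega/|S_\omega|]+\lambda$. If $a_\omega>1/4$, then $|S_\omega|>1/(4\tau)$. So in all cases
\[
\frac{a_\omega}{|S_\omega|}\le\frac1{4|S_\omega|}+4\tau a_\omega .
\]
Moreover, $\E a_\omega\le\tau$ by~\eqref{eq:pair}, and $\sum_\omega1/|S_\omega|=\nu_j$. Hence
\[
\E\nu'\le\tfrac14\E\nu_j+(\gamma+\lambda+4\tau^2)|X|,\qquad
\E\nu_{j+1}\le\tfrac58\E\nu_j+\tfrac12(\gamma+\lambda+4\tau^2)|X| .
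\]
Start from $\nu_0=|X|$, and use~\eqref{eq:J} and $\gamma+\lambda\le3\delta/16$. This gives
\[
\E\nu_J\le\Big((5/8)^J+\tfrac43(\gamma+\lambda+4\tau^2)\Big)|X|<\delta|X| .
\]
The face $f$ contains $\sigma_J$, so $|X_f|\le\nu_J$. Thus $\E|X_f|<\delta|X|$, contradicting (L2).
\end{proof}

\begin{lemma}\label{lem:local}
If $|T|\le K$, then every subspace $\cW\subseteq\cC_T$ satisfies
\[
\E\dim\pi_{u_0u_1}\cW\ge\gamma\,\E\dim\pi_{u_0}\cW .
\]
\end{lemma}
\begin{proof}
Condition on $u_0=v$, and let $X=\{\omega:(v,\omega)\in T\}$. By repeated use of Lemma~\ref{lem:isolate}, order $X$ as $\omega_1,\omega_2,\dots$ so that $u_1$ isolates $\omega_i$ in $\{\omega_i,\omega_{i+1},\dots\}$ with probability at least $\gamma$. Call $i$ \emph{good} when this happens. Take a basis of $\pi_v\cW$ in echelon form, so that the basis vectors have distinct first non-zero positions.

Consider a non-trivial combination of the basis vectors whose first position is good. Its own first non-zero position $i$ is good. Its marginal toward $u_1$, evaluated at the restriction of $\omega_i$, equals its entry at $\omega_i$, which is not zero. So these basis vectors have linearly independent marginals. Their expected number is at least $\gamma\dim\pi_v\cW$.
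\end{proof}

\begin{lemma}\label{lem:global}
If $|T|\le K$, then $\E\dim\pi_{u_0}\cC_T\ge(\gamma-\lambda)\dim\cC_T$.
\end{lemma}
\begin{proof}
Assume $\cC_T\ne0$. The vertex $u_0$ is uniform on $V$, and we write $\E_v$ for this average. The ratio $\E_v\dim\pi_v\cW/\dim\cW$ takes finitely many values on the non-zero subspaces $\cW\subseteq\cC_T$, all positive. Let $\theta$ be the least value. Let $\cW$ attain it with the least possible dimension $\ell$. We must show that $\theta\ge\gamma-\lambda$.

We first find an inner product on $\cW$ for which the orthogonal projectors $Q_v$ onto $(\ker\pi_v|_\cW)^\perp$ satisfy
\begin{equation}\label{eq:iso}
\E_vQ_v=\theta I_\ell .
\end{equation}
This is a known scaling result~\cite{BCCT,For}, and we include its short proof. Identify $\cW$ with $\R^\ell$, and let $B_v$ be a matrix of full row rank with the same kernel as $\pi_v|_\cW$. On positive definite matrices, consider
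\[
\Phi(M)=\E_v\log\det(B_vMB_v\T)-\theta\log\det M ,
\]
where an empty determinant is $1$. The function $\Phi$ is invariant under scaling of $M$.

Take a minimizing sequence, with terms $M=\sum_i\exp(a_i)e_ie_i\T$, where $(e_i)$ is orthonormal and $a_1\ge\dots\ge a_\ell=0$. Pass to a subsequence on which the bases converge to a basis $(\bar e_i)$, and let $\cW_i$ be the span of $\bar e_1,\dots,\bar e_i$. Let $I_v$ be the set of $i$ with $\dim\pi_v\cW_i>\dim\pi_v\cW_{i-1}$. The vectors $B_v\bar e_i$, $i\in I_v$, form a basis of the range of $B_v$. By the Cauchy--Binet formula, $\log\det(B_vMB_v\T)\ge\sum_{i\in I_v}a_i-O(1)$ far along the subsequence. Summation by parts gives
\[
\Phi(M)\ge\sum_{i<\ell}(a_i-a_{i+1})\big(\E_v\dim\pi_v\cW_i-\theta i\big)-O(1).
\]
By the choice of $\cW$, each factor $\E_v\dim\pi_v\cW_i-\theta i$ is positive. So the $a_i$ stay bounded, and $\Phi$ attains its minimum. Change basis so that the minimizer is $I_\ell$. The gradient there is $\E_vB_v\T(B_vB_v\T)^{-1}B_v-\theta I_\ell$, and its vanishing is~\eqref{eq:iso}.

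The map $\pi_{uv}$ factors through both $\pi_u$ and $\pi_v$. Therefore $(\ker\pi_{uv}|_\cW)^\perp$ lies in the ranges of both $Q_u$ and $Q_v$, and $\dim\pi_{uv}\cW\le\tr(Q_uQ_v)$. Now
\begin{align*}
\gamma\theta\ell&\le\E\dim\pi_{u_0u_1}\cW\tag{a}\\
&\le\E\tr(Q_{u_0}Q_{u_1})\\
&\le\|\E_vQ_v\|_F^2+\lambda\,\E_v\|Q_v\|_F^2\tag{b}\\
&=\theta^2\ell+\lambda\theta\ell .\tag{c}
\end{align*}
Step (a) is Lemma~\ref{lem:local}, step (b) uses (H1) and~\eqref{eq:corr}, and step (c) uses~\eqref{eq:iso}. Dividing by $\theta\ell$ gives $\theta\ge\gamma-\lambda$.
\end{proof}

To finish, note that $\dim\pi_v\cC_T$ is at most the number of elements of $T$ in block $v$. Hence $\E_v\dim\pi_v\cC_T\le|T|/r'$. Since $\lambda\le\gamma/2$, Lemma~\ref{lem:global} gives
\[
\dim\cC_T\le\frac{2|T|}{\gamma r'}\le\frac{2D'}{\gamma}\cdot\frac{|T|}r\qquad\text{whenever }|T|\le K .
\]
As $K=n^{\Omega(1)}$, this proves Lemma~\ref{lem:struct}(ii). \qed

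\section{Related work}
The starting point is the oblivious algorithm of~\cite{BM}, which uses the column selection method of~\cite{BDM}. The lower bounds for column selection in~\cite{BDM,GS} compare a fixed set of columns with the SVD. They do not compare it with sets that depend on $b$. For that comparison, we know of no published separation beyond the logarithmic factor described in the introduction.

\paragraph{Sparse Approximation Literature}
Finding a sparsest approximate solution for a given $b$ is NP-hard~\cite{Nat}. Our separations are unconditional and do not concern running time. The bound $k=O(r\log n)$ in Proposition~\ref{prop:upper} is a standard covering estimate; see~\cite{MM} for precise results of this type. Litvak and Tikhomirov~\cite{LiT} compare orthonormal bases for adaptive approximation of a Gaussian vector. Chen, Li, Tian and Zhu~\cite{CLTZ} also separate an oblivious model of variable selection from an adaptive one. There the terms refer to whether the signal may depend on the design, and the resource is the number of samples.

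\paragraph{Codes and Expanders}
Lemma~\ref{lem:struct}(ii) is a lower bound on generalized Hamming weights~\cite{Wei}. Khanna, Putterman and Sudan~\cite{KPS} extend Karger's contraction argument to linear codes. By that argument, if (ii) held for \emph{all} $T$, then $\cC$ would contain only $n^{O(1)}$ zero-one vectors of weight at most $r$. Lemma~\ref{lem:struct} shows that requiring it only for $|T|\le n^{c_0}$ allows $n^{\Omega(r)}$ of them.

The construction borrows several known ideas. Local codes on expanders are due to Tanner~\cite{Tan} and to Sipser and Spielman~\cite{SS}. Dinur, Liu and Zhang~\cite{DLZ} place codes on the faces of high-dimensional expanders. The derivation of Lemma~\ref{lem:hdx} follows~\cite{DK,DD}. Consistency equations between indicator vectors are standard in hardness reductions~\cite{ABSS}, and Lemma~\ref{lem:global} is a subspace design property in the sense of~\cite{GK}. Scaling was used to bound dimensions in~\cite{For,DH}, and Lubotzky and Zelmanov~\cite{LZ} obtain dimension expansion by applying a spectral gap to projectors. The map $G$ combines recursive compression, as in Spielman's codes~\cite{Spi}, with the distance amplification of~\cite{ABNNR}. The main new step is Lemma~\ref{lem:isolate}. It obtains isolation from local codes whose redundancy is small enough to leave $n^{\Omega(r)}$ valid assignments.

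\section{Concluding Remarks}
Our results are worst-case existence statements. The constants are very large, and we give no algorithm for finding the sparse solutions. We also do not bound the condition number of the matrices. In Theorem~\ref{thm:main} the ratio $\|A-A_k\|_F/\sigma_k(A)$ is large, so there is no conflict with the guarantee of~\cite{BM}.

The worst-case size of an oblivious set is $\Theta(r^2\log n)$ when $C\le r\le n^{1/C}$, and for general subspaces it can be $(1-o(1))n$ when $r=n^{1-\alpha}$. The range in between remains open. Proposition~\ref{prop:upper} shows that $\alpha\le1/2$ in Theorem~\ref{thm:dense}. Is there a matrix on which every right-hand side in a subspace needs only $n^{1/2+o(1)}$ columns, while a fixed set needs $n^{1-o(1)}$?

\end{document}
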